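# Guidance Off the Data: What Can Forward Universal Guidance Generate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box optimization with diffusion models fits a surrogate to the rewards of generated samples and differentiates it at Tweedie means. The labels therefore lie on the data support, while the sampler reads the surrogate inside its convex hull. We study the freedom this leaves. For compactly supported data of dimension at least three, under a mild condition on initialization, forward universal guidance can approximate in total variation *every* distribution absolutely continuous with respect to the data. It suffices to change a given smooth guidance function on a set of arbitrarily small data mass, and often not on the data at all. Thus the bias of plug-in guidance can be removed without changing the sampler, and a surrogate that is perfect on the data certifies nothing about the output. We also show that the posterior-averaging error, which governs path-space analyses, can be removed for all rewards if and only if the data lie on a sphere. Even there, a good extension of the reward must in general depend on the data distribution.

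## 1 Introduction

In drug design, plasma control and personalized image generation, a reward can be measured only on a finished design. An average of two molecules has no binding affinity. Yet diffusion posterior sampling (Chung et al., 2023) and forward universal guidance (Bansal et al., 2024) steer generation by evaluating a guidance function at such averages, the Tweedie means.

BReaD (Hu et al., 2026) brings this issue into focus. It learns the guidance function with a Gaussian process (GP) from labels of its own samples, so the values between data points come from the kernel. Its total-variation (TV) bound contains uniform GP errors and a posterior-averaging error that does not decrease with more labels. Other recent analyses also fix the guidance function and study the resulting bias; Appendix A reviews them. When the function is learned, its values off the data are a design choice, which leads us to ask:

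*Once the reward is fixed on the data, which distributions can forward universal guidance still generate?*

We make three contributions.

- **Universality.** Up to arbitrarily small TV error, it can generate any distribution with a density relative to the data. One smooth, time-independent guidance function at constant strength suffices (Theorem 1).
- **A characterization of exactness.** Every reward has an extension with zero posterior-averaging error exactly when the data lie on a sphere. Otherwise, some reward has an error floor that no guidance function or schedule removes (Theorem 2).
- **Limits of fixed kernels.** For many rewards on the sphere, every extension performs worse than unguided sampling on some data distribution (Proposition 1).

## 2 Preliminaries

### 2.1 Score-Based Generative Models

Let the data distribution $q$ have compact support $\mathcal X$. We identify the affine hull of $\mathcal X$ with $\mathbb R^d$, since Tweedie means never leave it. Let $D$ be the interior of the convex hull of $\mathcal X$.

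For $x_t=\sqrt{\bar\alpha_t}\,x_0+\sqrt{1-\bar\alpha_t}\,\xi$, put $s=\bar\alpha_t/(1-\bar\alpha_t)$ and $h=\sqrt{\bar\alpha_t}\,x_t/(1-\bar\alpha_t)$. The posterior of $x_0$ is proportional to
$$e^{\langle h,x\rangle-s|x|^2/2}\,q(\mathrm dx).$$
For each $s$, its mean is a diffeomorphism from $h\in\mathbb R^d$ onto $D$, with Jacobian equal to its covariance (Brown, 1986). Write $\pi_m^s$ for the posterior with mean $m$, $C(m,s)\succ0$ for its covariance, and $A=C^2$. These depend smoothly on $(m,s)$.

We use the signal-to-noise ratio $s$ as time. Under unguided generation, the Tweedie mean is the bounded martingale $\mathrm dm_s=C\,\mathrm dW_s$ (Eldan, 2013; Montanari, 2023). It converges to the generated sample $X$, whose conditional law at time $s$ is $\pi^s_{m_s}$.

### 2.2 Guided Generation from Diffusion Models

With exact scores and in continuous time, forward universal guidance with guidance function $F$ adds $\nabla_hF(m)=C\nabla F(m)$ to the drift of $h$. Hence
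$$\mathrm dm_s=A(m_s,s)\nabla F(m_s)\,\mathrm ds+C(m_s,s)\,\mathrm dW_s,\qquad m_{s_0}\sim\rho_0. \tag{1}$$
A constant guidance strength is absorbed into $F$. An infinite diffusion horizon $T$ corresponds to $s_0=0$, with $\rho_0$ the point mass at the mean of $q$. For finite $T$ and Gaussian initialization, $\rho_0$ has a Lebesgue density.

If $\nabla F$ is bounded, then $\int\nabla F(m)\cdot\mathrm dm$ is a BMO martingale under the unguided law. Its stochastic exponential is therefore uniformly integrable (Kazamaki, 1994), and the guided and unguided path laws are equivalent. We write $\nu_F$ for the guided law of $X=\lim_s m_s$. In particular, $\nu_F\ll q$.

## 3 Guidance Sampling with Extended Rewards

### 3.1 Problem Setup

Given a continuous $f:\mathcal X\to\mathbb R$, the target is $q^f\propto e^fq$. For the reward-conditioned target of Hu et al., $f(x)=\log\mathcal N(y^\star;f^\star(x),\tau^2)$. Labels of generated samples reveal $f$ at most on $\mathcal X$, whereas (1) needs a function on $D$.

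Let $H(m,s)=\pi^s_m(e^f)$. The exact sampler for $q^f$ is the Doob transform with drift $A\nabla\log H$. Call its path law $Q$. For $F\in C^1(D)$ and a strength schedule $\eta$, define
$$\epsilon^2_{\text{post-avg}}(F,\eta)=\frac12\,\mathbb E_Q\int_0^\infty\big|C\,\big(\eta(s)\nabla F-\nabla\log H\big)\big|^2(m_s,s)\,\mathrm ds .$$
When $\eta\equiv1$ and $F$ is the log-likelihood, this is the continuous-time, infinite-horizon form of the posterior-averaging error of Hu et al.

### 3.2 Which Distributions Can Be Generated?

**Assumption 1.** We have $d\ge3$, and $\rho_0$ and $q$ are mutually singular.

For $T=\infty$, singularity only says that $q$ has no atom at its mean. For finite $T$, it holds whenever $q$ is singular with respect to Lebesgue measure, as for finite datasets and data on lower-dimensional manifolds.

**Theorem 1 (Universality).** *Under Assumption 1, let $\Omega$ be a connected, dense, open subset of $D$ with $\rho_0(\Omega)=1$, for example $\Omega=D$. For every $F_0\in C^\infty(\mathbb R^d)$, every probability measure $\nu\ll q$ and every $\varepsilon>0$, there is a smooth $G\le0$, compactly supported in $\Omega$, such that*
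$$q(\operatorname{supp}G)\le\varepsilon\qquad\text{and}\qquad D_{\rm TV}(\nu_{F_0+G},\nu)\le\varepsilon .$$

*Proof.* See Appendix B.2. ∎

One can take $\Omega=D\setminus\mathcal X$ if $\mathcal X$ lies on the boundary of its convex hull. One can also do so if $T<\infty$ and $\mathcal X$ lies in a compact submanifold of codimension at least two. In these cases $F_0+G$ equals $F_0$ on a neighborhood of the data.

**The bias is removable.** The TV closure of the attainable outputs is exactly $\{\nu:\nu\ll q\}$. It contains every target $q^f$, with no smoothness, log-concavity or manifold assumption on $q$ beyond Assumption 1.

**Accuracy on the data certifies nothing.** Let $F_0$ extend $f$, and let $\nu$ be $q$ conditioned on its lowest rewards. Then $F_0+G$ can match $F_0$ near the data, with all derivatives, and still generate the worst designs. The suprema defining the GP errors of Hu et al. therefore cannot be restricted to the points that the exact sampler can label.

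**Idea of the proof.** Although $G$ cannot see the time, it can measure it. A finely corrugated slope releases the Tweedie mean at a nearly deterministic time $S$. Narrow lanes then carry the mean to a prescribed random position. These lanes lie in a thin tube around a curve, which has a vanishing effect on the subsequent diffusion when $d\ge3$.

### 3.3 When Is Guidance Exact Along the Whole Path?

**Theorem 2 (Spherical data).** *Let $d\ge1$ and $s_0=0$.*

*(a) If $\mathcal X$ lies on a Euclidean sphere, then $\pi^s_m=\pi_m$ does not depend on $s$. For every continuous $f$, the function*
$$F(m)=\log\pi_m(e^f)$$
*is smooth on $D$, takes values in $[\min f,\max f]$, and tends to $f(x)$ as $m\to x\in\mathcal X$. It satisfies $\epsilon_{\text{post-avg}}(F,1)=0$ and $\nu_F=q^f$. Moreover, $\bar f(m)=\pi_m(f)$ satisfies $\nu_{\eta\bar f}(f)\ge q(f)$ for all constants $\eta\ge0$.*

*(b) If $\mathcal X$ lies on no sphere, there is a smooth $f$ with $\inf_{F,\eta}\epsilon_{\text{post-avg}}(F,\eta)>0$.*

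*Proof.* See Appendix B.3. ∎

Binary vectors, one-hot sequences and normalized embeddings are spherical. Any bounded dataset becomes spherical if the coordinate $\sqrt{R^2-|x|^2}$ is appended before training. For non-spherical data satisfying Assumption 1, the two theorems show that the path-space error has a floor that the output error does not.

**Extension to kernels.** On spherical data, replace a continuous kernel $\kappa$ by $\bar\kappa(m,m')=\iint\kappa\,\mathrm d\pi_m\,\mathrm d\pi_{m'}$, where $\pi_x=\delta_x$ on $\mathcal X$. The Gram matrices and marginal likelihood are unchanged, and the posterior mean $\mu_k$ becomes $m\mapsto\pi_m(\mu_k)$. By part (a), guidance with this mean never lowers the expected value of $\mu_k$.

## 4 Closed-Form Results

We report no experiments. Two-point data already show what ordinary extensions can do. Let $s_0=0$ and $q=(1-p)\delta_a+p\delta_b$. Write $m_s=a+p_s(b-a)$ and $F_{ab}(u)=F(a+u(b-a))$. By (1), $p_s$ has drift $F_{ab}'(p_s)\,\mathrm d\langle p\rangle_s$. Thus $\int_0^{p_s}e^{-2F_{ab}}$ is a bounded martingale, and
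$$\nu_F(b)=\int_0^pe^{-2F_{ab}}\Big/\int_0^1e^{-2F_{ab}}. \tag{2}$$

**Proposition 1 (No extension suits all data).** *Let $f$ be $C^1$ on a sphere. Suppose two chords $[a,b]$ and $[a',b']$ meet, $f(a)=f(b)\ne f(a')=f(b')$, and neither $b$ nor $b'$ is a critical point of $f$. For every $C^1$ extension $F$ to the closed ball and every $\eta>0$, some $q$ on the sphere has $\nu_{\eta F}(f)<q(f)$.*

*Proof.* The function $F$ is nonconstant on one of the chords, say $[a,b]$. By (2), $\nu_{\eta F}(b)\ne p$ for some $p$. Move $b$ slightly so that $f(b)-f(a)$ has the sign opposite to $\nu_{\eta F}(b)-p$. The product of these two numbers is the change in expected reward. ∎

Taking diameters as chords, the proposition covers every nonconstant even $C^1$ reward on a sphere in $\mathbb R^d$, $d\ge2$.

**The two BReaD subroutines.** Suppose $F(a)>\int_0^1F_{ab}$ and $p$ is small. Jensen's inequality in the denominator of (2) gives $\nu_{\eta F}(b)<p$ for *every* $\eta>0$.

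Now condition a zero-mean, unit-variance RBF process on exact values $f^\star(a)<f^\star(b)$. As its lengthscale shrinks, $\mu\to0$ and $\sigma\to1$ inside the chord. For short lengthscales, the condition above thus holds for the UCB $\mu+\lambda\sigma$ if $\lambda<f^\star(a)$. It holds for the GP log-likelihood if $y^\star=f^\star(b)$ and $f^\star(a)$ is close to $y^\star$. In both cases the reward is learned perfectly, and guidance at any strength makes the rare, better design rarer.

## 5 Discussion

The output of forward universal guidance can be dictated by values of the guidance function that labels do not reveal. On spherical data these values have a canonical exact choice. For general data, an approximately correct choice exists under Assumption 1.

Theorem 1 is an existence result for exact scores in continuous time. Its guidance function is very steep, and we claim no efficient algorithm; posterior sampling is intractable in general under cryptographic assumptions (Gupta et al., 2024). The theorem does not cover $d\le2$, or data with a Lebesgue density at a fixed finite horizon. These cases, and the best accuracy attainable under a gradient budget, remain open.

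## Appendix A. Related Work

**Bias of plug-in guidance.** Geyfman et al. (2026) show that the posterior-mean approximation is miscalibrated. Dandapanthula and Boffi (2026) analyze finite-particle plug-in guidance. Xu et al. (2026) give mixtures on which fixed guidance strengths misallocate mass, and Shen et al. (2024) study misaligned gradients of off-the-shelf guidance networks.

The closest work is Porteous et al. (2026). They derive an exact Feynman–Kac formula for the bias and note that an additional time-dependent potential could cancel it. Theorem 1 needs only a time-independent function of the Tweedie mean, essentially fixed on the data. To our knowledge, the range of this sampler and the converse in Theorem 2 have not been determined before.

**Stochastic localization.** The cancellation of the quadratic tilt on a sphere or hypercube is well known; see El Alaoui et al. (2022). Theorem 2(a) combines it with Doob's transform. Its monotonicity statement uses a martingale argument in the spirit of Jiao et al. (2025).

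**Diffusions with prescribed laws.** Ekström et al. (2013) realize one-dimensional laws by time-homogeneous generalized diffusions, choosing the speed measure. Here the diffusion matrix is imposed by the data and varies in time, and only a potential can be chosen. We borrow two classical effects: periodic potentials slow diffusion (Lifson and Jackson, 1962), and sufficiently thin obstacles become invisible (Rauch and Taylor, 1975).

## Appendix B. Analysis of the Guided Sampler

### B.1 Notations and Preliminaries

Let $\mathsf B$ be the open unit ball, write $y=(y_1,y_\perp)\in\mathbb R\times\mathbb R^{d-1}$, and let $e_1$ be the first basis vector. Put $L=\sup_D|\nabla F_0|$. For compact $Z\subset D$, define the continuous function
$$e_Z(z,s)=\min\Big\{1,\ L\sqrt{\operatorname{tr}C(z,s)}+\frac{\operatorname{tr}C(z,s)}{\operatorname{dist}(z,Z)^2}\Big\}.$$
Along an unguided path, $\operatorname{tr}C(m_s,s)\to0$ almost surely. Hence $e_Z(m_s,s)\to0$ on $\{X\notin Z\}$.

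**Lemma 1.** *Let $F$ be smooth and equal to $F_0$ outside $Z$. The $F$-guided and unguided processes started at $(z,s)$ can be coupled so that, with probability at least $1-e_Z(z,s)$, they coincide forever and avoid $Z$.*

*Proof.* Under the unguided law, $\mathbb E\int_s^\infty\operatorname{tr}A=\operatorname{tr}C(z,s)$. By Girsanov's theorem and Pinsker's inequality, this law is within $\frac L2\sqrt{\operatorname{tr}C(z,s)}$ of the $F_0$-guided law in TV. By Doob's inequality, an unguided path meets $Z$ with probability at most $\operatorname{tr}C(z,s)/\operatorname{dist}(z,Z)^2$. The $F$-guided and $F_0$-guided laws agree on paths that avoid $Z$. ∎

**Lemma 2 (Strong drift).** *Suppose a real Itô process has drift at least $M$, and diffusion coefficient bounded independently of $M$, whenever it lies in a compact interval $I$. Fix a finite time horizon and let $M\to\infty$. Then its longest sojourn in $I$, and its largest decrease within such a sojourn, tend to zero in probability.*

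*Proof.* Over a time $\Delta$ within a sojourn, the process increases by at least $M\Delta$ plus a martingale increment. The martingale's modulus of continuity is tight uniformly in $M$. Both claims follow. ∎

We also use one-dimensional periodic homogenization (Lifson and Jackson, 1962; Pavliotis and Stuart, 2008).

**Lemma 3.** *Let $v$ be smooth and constant outside a compact set. For $\alpha>0$, put*
$$\beta=\Big(\frac1{2\pi}\int_0^{2\pi}e^{2\alpha\cos u}\,\mathrm du\Big)^{-2},\qquad g(z)=\frac1\beta\int_0^zv+\alpha\cos(nz).$$
*From any starting point, as $n\to\infty$, the solution of $\mathrm d\xi=g'(\xi)\,\mathrm d\theta+\mathrm dB_\theta$ converges in law, on compact time intervals, to that of $\mathrm d\xi=v(\xi)\,\mathrm d\theta+\sqrt\beta\,\mathrm dB_\theta$.*

The limit can be read from the scale and speed densities $e^{\mp2g}$, each of which gains a factor $\beta^{-1/2}$. Note that $\beta\to0$ as $\alpha\to\infty$.

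### B.2 Proof of Theorem 1

It suffices to obtain errors $O(\varepsilon)$ with universal constants.

#### Step A. Choosing release points and a chart

Since $\rho_0\perp q$ and $\nu\ll q$, outer regularity and the Vitali–Besicovitch covering theorem give finitely many disjoint closed balls in $\Omega$ with two properties. Their interiors have $\rho_0$-mass above $1-\varepsilon$, and their union has $(q+\nu)$-mass below $\varepsilon$.

Join the balls into a chain by disjoint smooth arcs in $\Omega$. By Fubini's theorem, almost every translate of an arc is $q$-null. After a small translation of the chain, we may therefore assume that the arcs are $q$-null. A thin neighborhood of the chain is diffeomorphic to $\mathbb R^d$. Rescaling gives a smooth embedding $\Psi:\mathbb R^d\to\Omega$ with
$$\rho_0\big(\Psi(\tfrac12\mathsf B)\big)>1-\varepsilon,\qquad (q+\nu)(K)<\varepsilon,\qquad K:=\Psi(2\overline{\mathsf B}). \tag{3}$$

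Let $\ell=\mathrm d\nu/\mathrm dq$, and consider an auxiliary unguided process from $s=0$. Let $\rho_S$ be the law of $m_S$ after weighting paths by $\ell(X)$. Then $\int\pi^S_z\,\rho_S(\mathrm dz)$ is the law of $X$ after weighting by $\mathbb E[\ell(X)\mid\mathcal F_S]$. By martingale convergence, it tends to $\nu$ in TV as $S\to\infty$. Also $\limsup_S\int e_K(z,S)\,\rho_S(\mathrm dz)\le\nu(K)$.

The map $z\mapsto\pi_z^S$ is TV-continuous, $\Omega$ is dense, and $e_K=1$ on $K$. We can thus fix $S>s_0$, distinct points $z_1,\dots,z_N\in\Omega\setminus K$ and probabilities $p_i$ such that
$$D_{\rm TV}\Big(\sum_ip_i\pi^S_{z_i},\,\nu\Big)=O(\varepsilon),\qquad\sum_ip_i\,e_K(z_i,S)=O(\varepsilon). \tag{4}$$

The set $\Omega\setminus K$ is connected, so its compactly supported diffeomorphisms can send any $N$ distinct points to any others. Composing $\Psi$ with one of them, we arrange that each $z_i$ lies in $\Psi((3,4)e_1)$. Put $\Gamma=\Psi([0,5]e_1)$. Another small translation of $\Psi$ and the $z_i$ makes $q(\Gamma)=0$ while preserving (3) and (4).

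Let $Y^0$ be the unguided process started at time $S$ from $\sum_ip_i\delta_{z_i}$. Its limit lies in $K\cup\Gamma$ with probability $O(\varepsilon)$. Fix $S'>S$ with
$$\mathbb E\,e_{K\cup\Gamma}(Y^0_{S'},S')=O(\varepsilon). \tag{5}$$

From now on we use coordinates $y=\Psi^{-1}(m)$ and identify points with their coordinates. At a cost of $\varepsilon$, we condition on starting in $\frac12\mathsf B$. By Itô's formula, the $(F_0+G)$-guided process satisfies
$$\mathrm dy=\big(a\nabla G+b\big)\,\mathrm ds+\Sigma\,\mathrm dW,\qquad a=\Sigma\Sigma^\top. \tag{6}$$
The coefficients $a,b,\Sigma$ are smooth and independent of $G$. On $7\overline{\mathsf B}\times[s_0,S']$ they are bounded, and $a_-I\preceq a\preceq a_+I$ with $a_->0$.

#### Step B. Building a timer

**Lemma 4.** *For every $\delta>0$, there is a smooth $V\le0$ supported in $2\mathsf B$ such that, for $G=V$, the first exit time from $\mathsf B$ is within $\delta$ of $S$ with probability at least $1-\delta$.*

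*Proof.* On $\overline{\mathsf B}$ we take
$$V(y)=g(y_1)-\tfrac\Lambda2|y_\perp|^2-\text{const},$$
and cut it off outside. All processes below are stopped at the exit time or at $S'$.

Let $\theta^*=\int_{s_0}^Sa_{11}(e_1,s)\,\mathrm ds$ and fix a small $\iota>0$. Choose $v>0$ as in Lemma 3 so that the flow $\dot c=v(c)$ takes:

- time less than $\iota$ from $-1$ to $1-\iota$;
- time $\theta^*$ from $1-\iota$ to $1-\iota/2$;
- time less than $\iota$ from $1-\iota/2$ to $2$.

Let $c_s$ solve $\dot c_s=v(c_s)\,a_{11}(y_s,s)$ with $c_{s_0}=y_1(s_0)$.

*Confining $y_\perp$, uniformly in $g$.* For $|y_1-c|$ small, follow the integral curve of the field $a(\cdot,s)e_1$ from $y$ to the hyperplane $\{y_1=c\}$. This is possible because $a_{11}>0$. Let $\Theta(y,s,c)$ be the $\perp$-coordinate of the endpoint. The map $\Theta$ is smooth and satisfies $(\nabla_y\Theta)\,ae_1=0$. Hence $g$ does not appear in the Itô equation for $\Theta(y_s,s,c_s)$.

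On $\{y_1=c\}$ we have $\Theta=y_\perp$ and
$$\Theta^\top(\nabla_y\Theta)\,a\,(0,y_\perp)=y_\perp^\top\big(a_{\perp\perp}-a_{\perp1}a_{11}^{-1}a_{1\perp}\big)y_\perp\ge a_-|y_\perp|^2 .$$
Fix $\iota'\ll\iota$. By continuity, there is $\iota''\in(0,\iota')$ such that the following holds while $|y_1-c_s|\le\iota''$. First, $|\Theta-y_\perp|\le\iota'$. Second, wherever $|\Theta|\ge\iota'$, the drift of $|\Theta|^2$ is at most $O(1)-\Lambda a_-\iota'^2$.

Apply Lemma 2 to $-|\Theta|^2$. For large $\Lambda$, with probability arbitrarily close to one, $|\Theta|$ reaches $[0,\iota']$ in an arbitrarily short time. It does not first rise by more than $\iota'$, and it then stays below $2\iota'$. This holds for every $g$, as long as $|y_1-c_s|\le\iota''$. Fix such a $\Lambda$, large enough that $c_s$ moves by less than $\iota'$ during the initial descent.

*Driving $y_1$.* In the clock $\theta=\int_{s_0}^sa_{11}$,
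$$\mathrm dy_1=(g'(y_1)+\tilde b)\,\mathrm d\theta+\mathrm dB_\theta,$$
where $\tilde b$ is bounded independently of $g$. Continue this equation after stopping with $\tilde b=0$.

Choose $g$ from Lemma 3, with $\alpha$ large and then $n$ large. Without $\tilde b$, the solution converges uniformly in probability to the flow of $v$. The same holds with $\tilde b$, because its Girsanov density is bounded in $L^2$ independently of $g$. Thus $|y_1-c_s|<\iota''$ throughout, with probability arbitrarily close to one.

On these events, the process stays in $\mathsf B$ while $c_s\le1-\iota/2$, and it exits before $c_s=2$. During the slow stretch it is within $O(\iota)$ of $e_1$. Its exit time is therefore $S+O(\iota)$, with a constant depending only on $a$ and $S'$. Take $\iota$ small. ∎

#### Step C. Routing the process

For small $\delta$, let $\chi\ge0$ be smooth and convex, vanish on $[0,5]$, and satisfy $|\chi'|\le1$. Require $|\chi'|=1$ outside $[-\delta/10,\,5+\delta/10]$. Put
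$$r(y)=\sqrt{\chi(y_1)^2+|y_\perp|^2}.$$
This smoothed distance to $\Gamma$ is convex and is smooth where positive. It satisfies $\frac12\le|\nabla r|\le1$ on $\{r\ge\delta/2\}$.

**Lemma 5.** *For each small $\delta$, there are a smooth $G\le0$ and a stopping time $S_\delta$ with the following properties.*

1. *$G$ is supported in $2\overline{\mathsf B}\cup\{r\le3\delta\}$. On $\{r\ge\delta\}\setminus2\mathsf B$, it is a nondecreasing function of $r$.*
2. *As $\delta\to0$, $S_\delta\to S$ in probability, and $m_{S_\delta}$ converges in law to $\sum_ip_i\delta_{z_i}$.*
3. *With probability tending to one, the process avoids $\{r\le\delta\}\setminus2\mathsf B$ during $[S_\delta,S']$.*

*Proof.* Take $V$ from Lemma 4. The exit point from $\mathsf B$ has a non-atomic law, because a smooth nondegenerate diffusion in dimension $d\ge3$ does not hit points. By the covering theorem, finitely many disjoint closed spherical caps, each of arbitrarily small mass, carry all but $O(\delta)$ of this law. Label the caps by $1,\dots,N$ so that label $i$ has mass $p_i+O(\delta)$. Choose a smooth $w:\partial\mathsf B\to[0,1]$ that equals one on the caps and is supported in slightly larger disjoint caps.

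*Coordinates outside the ball.* Define
$$\zeta=\min\big\{4(|y|-1),\ \max\{r/\delta,\ |y|/100\}\big\},$$
with the minimum and maximum smoothed monotonically in a narrow band around ties. Then $\zeta$ vanishes on $\partial\mathsf B$ and has positive derivative along rays from the origin. It equals $r/\delta$ on $\{\frac12\le\zeta\le3\}\setminus2\mathsf B$. Its gradient lines give coordinates $(\zeta,\omega)$, with $\omega\in\partial\mathsf B$, on a neighborhood of $\{0\le\zeta\le3\}$.

An isotopy of the sphere can shrink finitely many disjoint caps and move them into prescribed nonempty open sets. Twist $\omega$ by such an isotopy as $\zeta$ runs from $0$ to $\frac12$. We can thereby arrange that, on $\{\zeta=\frac12\}$, each enlarged cap with label $i$ lies within $\delta$ of $z_i$. For $\zeta\ge\frac12$, the coordinate $\omega$ remains constant on gradient lines.

*The potential.* Let $j$ be smooth and nonincreasing, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Let $u$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[3,\infty)$, with $u'<0$ in between. Set
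$$\phi=\zeta-(1-w(\omega))\,j(\zeta),\qquad G=V-M\,u(\phi),$$
where $u(\phi)$ is extended by $1$ on $\mathsf B$ and by $0$ on $\{\zeta\ge3\}$. Property 1 holds, and the motion up to the first exit from $\mathsf B$ does not depend on $M$.

We use three features of $\phi$.

- Since $\partial_\zeta\phi\ge1$, it has no critical points. Moreover, $|\nabla\phi|\ge1/(2\delta)$ on $\{\frac12\le\zeta\le3\}\setminus2\mathsf B$.
- We have $\phi\le\zeta$, with equality when $\zeta\ge1$.
- The set $\{\phi>0,\ \zeta\le\frac12\}$ splits into separated *lanes*, one for each cap.

*The motion.* Equation (6) gives
$$\mathrm dy=M|u'(\phi)|\,a\nabla\phi\,\mathrm ds+\mathrm dR,\qquad \mathrm d\phi=M|u'(\phi)|\,\nabla\phi^\top a\nabla\phi\,\mathrm ds+\mathrm dR',$$
where $R,R'$ have drift and diffusion coefficients bounded independently of $M$. On any time interval during which $|\nabla\phi|\ge k$, we obtain the pathwise bound
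$$|\Delta y|\le\frac{a_+}{a_-k}\big(\Delta\phi+|\Delta R'|\big)+|\Delta R|. \tag{7}$$

Suppose the process exits $\mathsf B$ through a cap, where $\phi=0$. The process $\phi-R'$ is nondecreasing, and $R'$ has a nondegenerate diffusion coefficient there. For sufficiently small $\phi_0>0$, the level $\phi_0$ is therefore reached in an arbitrarily short time with probability at least $1-\delta$, uniformly in $M$. By (7), the displacement can be made arbitrarily small as well. The process is then in the lane of that cap.

Fix $\phi_0$ and let $M\to\infty$. By Lemma 2, with probability tending to one, $\phi$ stays positive and reaches $2$ in vanishing time. Call this hitting time $S_\delta$, capped at $S'$. The same lemma shows that $\phi$ does not return to $1$ before $S'$. For $M$ large depending on $\delta$, this gives Property 3 and $S_\delta\to S$.

It remains to locate $m_{S_\delta}$. While $\phi>0$, the process can leave a lane with label $i$ only through $\{\zeta=\frac12\}$, within $\delta$ of $z_i$. Before $S_\delta$, each ensuing excursion in $\{\zeta\ge\frac12\}$ moves it by at most $4\delta a_+/a_-+o_M(1)$, by (7). For small $\delta$, such an excursion reaches neither $2\mathsf B$ nor a lane with another label. Hence $m_{S_\delta}$ is within $O(\delta)$ of $z_i$, proving Property 2. ∎

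#### Step D. Bounding the effect of the tube

Let $S''$ be the first time after $S_\delta$ at which the process enters $K\cup\{r\le\delta\}$, capped at $S'$.

**Lemma 6.** *With $\gamma=a_-/(2a_+)$, we have $\mathbb E\int_{S_\delta}^{S''}|\nabla G|\,\mathrm ds=O(\delta^\gamma)$ as $\delta\to0$.*

*Proof.* Since $d\ge3$, some unit vector is orthogonal to both $e_1$ and $(0,y_\perp)$. The second derivative of $r$ in that direction is $1/r$. By convexity, $\operatorname{tr}(a\nabla^2r)\ge a_-/r$. For $\mathcal L=\frac12\operatorname{tr}(a\nabla^2)+b\cdot\nabla$, it follows that
$$\mathcal L\,r^{1-\gamma}\ge(1-\gamma)\,r^{-\gamma}\Big(\frac{a_--\gamma a_+}{2r}-\|b\|_\infty\Big)\ge0$$
on $\{\delta\le r\le r_0\}$, for some $r_0\in(0,\frac12)$ independent of $\delta$.

Let $\psi$ be a fixed smooth nondecreasing function of $r>0$, equal to $r^{1-\gamma}$ for $r\le r_0$ and constant for $r\ge2r_0$. Extend it by that constant outside the chart. Convexity of $r$ gives $\mathcal L\psi\ge-O(1)$ on $\{r\ge\delta\}$, uniformly in $\delta$.

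During $[S_\delta,S'')$, the gradient $\nabla G$ is a nonnegative multiple of $\nabla r$ and vanishes for $r\ge3\delta$. Thus
$$\nabla\psi^\top a\nabla G\ge\tfrac12(1-\gamma)\,a_-\,(3\delta)^{-\gamma}\,|\nabla G| .$$
Apply Itô's formula to the bounded function $\psi$ on $[S_\delta,S'']$ and take expectations. ∎

#### Putting Everything Together

Let $Y$ be the $F_0$-guided process started at time $S$ from $\sum_ip_i\delta_{z_i}$. On $[S_\delta,S'']$, the process $m$ solves the equation for $Y$ with an additive perturbation. By Lemma 6, this perturbation tends to zero uniformly in probability. By Lemma 5, the initial times and positions converge too.

The coefficients are locally Lipschitz, and $Y$ stays in $D$ at finite times. Localization and Gronwall's inequality therefore give a coupling in which $m$ and $Y$ are uniformly $o(1)$ apart in probability until $S''$, up to a vanishing time shift. On the event that $Y$ avoids $K$, Property 3 of Lemma 5 gives $S''=S'$ with probability tending to one.

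By Lemma 1 and (4), $Y$ coincides with $Y^0$ and avoids $K$ except with probability $O(\varepsilon)$. Hence $|m_{S'}-Y^0_{S'}|=o(1)$ outside an event of probability $O(\varepsilon)+o(1)$.

The support of $G$ lies in a neighborhood of $K\cup\Gamma$ that shrinks to this set as $\delta\to0$. Applying Lemma 1 at time $S'$ and then (5),
$$D_{\rm TV}\big(\nu_{F_0+G},\ \mathbb E\,\pi^{S'}_{m_{S'}}\big)\le\mathbb E\,e_{\operatorname{supp}G}(m_{S'},S')\le O(\varepsilon)+o(1).$$
By TV-continuity of $z\mapsto\pi_z^{S'}$, the mixture $\mathbb E\,\pi^{S'}_{m_{S'}}$ is within $O(\varepsilon)+o(1)$ of
$$\mathbb E\,\pi^{S'}_{Y^0_{S'}}=\sum_ip_i\pi^S_{z_i}.$$
By (4), this is within $O(\varepsilon)$ of $\nu$. Finally, $q(\operatorname{supp}G)\le q(K\cup\Gamma)+o(1)\le\varepsilon+o(1)$. Taking $\delta$ small completes the proof. ∎

### B.3 Proof of Theorem 2

Let $x$ be an extreme point of $\overline D$. The only probability measure on $\mathcal X$ with mean $x$ is $\delta_x$. By weak compactness, for each $s$,
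$$\pi^s_m\Rightarrow\delta_x\quad\text{as }m\to x. \tag{8}$$

**Part (a).** On a sphere, $|x|^2$ is an affine function of $x$. The quadratic tilt can therefore be absorbed into $h$, so $\pi^s_m=\pi_m$. Every data point is extreme, and (8) gives the boundary values. The bounds on $F$ are immediate.

Since $F=\log H$, the posterior-averaging error vanishes. The Girsanov density of the guided process is the bounded martingale $H(m_s)/H(m_0)$. It converges to $e^{f(X)}/q(e^f)$, so $\nu_F=q^f$.

Under the unguided law, $\bar f(m_s)$ is a bounded martingale, hence BMO. Guidance by $\eta\bar f$ is thus well defined. Under that guidance, $\bar f(m_s)$ has drift $\eta|C\nabla\bar f|^2\ge0$. It is a bounded submartingale that starts at $q(f)$ and converges to $f(X)$, which gives $\nu_{\eta\bar f}(f)\ge q(f)$.

**Part (b).** Choose distinct extreme points $x_1,x_2$ and let $e^{f(x)}=1+|x-x_1|^2$. Suppose $\epsilon_{\text{post-avg}}(F_n,\eta_n)\to0$.

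Under $Q$, the density of $m_s$ is positive and jointly continuous on $D\times(0,\infty)$. Also $C\succ0$. Along a subsequence, for almost every $s$, we thus have
$$\eta_n(s)\nabla F_n\to\nabla\log H(\cdot,s)\quad\text{in }L^2_{\rm loc}(D).$$
By (8), $\log H(\cdot,s)$ tends to $0$ at $x_1$ and to $f(x_2)>0$ at $x_2$. The limiting gradients are therefore nonzero. Any two are proportional, since they are limits of proportional pairs. Hence $\log H(\cdot,s)$ is an affine function of $\log H(\cdot,s')$ for almost all $s,s'$. The two boundary values force equality, and by continuity $\partial_sH\equiv0$.

Now fix $m$ and differentiate in $s$. The function $\partial_s\log(\mathrm d\pi^s_m/\mathrm dq)$ equals $-|x|^2/2$ plus an affine function. It is orthogonal in $L^2(\pi^s_m)$ to all affine functions, because the mass and mean are fixed. It therefore equals $-U/2$, where $U$ is the residual of $|x|^2$ after projection onto affine functions. Since $e^f-|x|^2$ is affine,
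$$0=\partial_sH(m,s)=-\tfrac12\,\pi^s_m(U^2).$$
So $|x|^2$ agrees with an affine function on $\mathcal X$. This places $\mathcal X$ on a sphere, a contradiction. ∎
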